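# Regret Bounds for One-Way Preference Transitions: Segments Are Easier Than Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kim, Lee, Kim and Lee analyze logistic preference bandits in terms of the number of preference changes, and test their method on users who move from one preference vector to another by linear interpolation. We study how small the regret can be for such users. Queries and preferences lie in the unit ball of $\mathbb R^d$, and the pace of the transition is arbitrary, unknown and fixed in advance. On the full ball of queries, with $3\le d\le T^{1/3}$, every learner has worst-case expected regret $\Omega(d\sqrt{T\ln T})$ over $T$ rounds. A computationally inefficient learner attains $O(\sqrt{d(d+\ln T)T\ln T})$ on every query set, even if the preference changes in every round. The bounds match when $d\ge\ln T$. We then show that rescaling the interpolated preference to unit length raises the minimax regret to $\Omega(T^{3/5})$, already on the disc with known endpoints at a fixed angle. The rescaling changes no ranking of trajectories and makes no answer less reliable. For paths with a known bound on their second derivative, we determine the intermediate rates up to a logarithmic factor.

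**Keywords:** time-varying preference learning; logistic bandit; dynamic regret; minimax lower bound

## 1. Introduction

A robot can learn what its user wants by showing two trajectories and asking which is better [1,2]. The answers may change during the interaction. For example, a user may begin by favoring cautious motion and gradually come to favor fast motion. Kim et al. [3] address this situation with discounted preference bandits (DPB). They state a regret bound of $\tilde O(B_T\sqrt{dT})$, where $B_T$ counts the preference changes, and note that it gives no guarantee once $B_T$ exceeds $\sqrt T$.

Their motivating example has more structure than a count of changes records, because the user moves in one direction and does not return. Their experiment on smooth change ([3], Section 7.1) has the same structure: the parameter advances in steps along a segment and then stops. The usual general tool for many small changes is a variation budget, which gives regret of order $T^{2/3}$ [4–7]. This leaves open how far the guarantee can be improved for users who make a one-way transition.

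In this paper, we show that the answer depends on the shape of the path. First, we prove that a straight transition costs $\Omega(d\sqrt{T\ln T})$, and that logarithmically many changes suffice to force this cost. Second, we give a learner that nearly attains this bound for any number of changes, without knowing the endpoints or the pace. Its main idea is to use the learner's own reward to measure how far the transition has progressed. Third, we prove that normalizing the preference vector forces regret $\Omega(T^{3/5})$. Finally, we interpolate between the two rates. Table 1 summarizes the results.

**Table 1.** Minimax expected regret, up to constants, when every vector in the unit ball is a query. The pace is arbitrary and unknown in all three cases.

| Path | Conditions | Lower bound | Upper bound |
|---|---|---|---|
| Unknown segment | $3\le d\le T^{1/3}$ | $d\sqrt{T\ln T}$ | $\sqrt{d(d+\ln T)T\ln T}$ |
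| Known segment, normalized | $d=2$, fixed angle in $(0,\pi/2]$ | $T^{3/5}$ | $T^{3/5}\ln T$ |
| Second derivative at most $\kappa$ | $3\le d\le\sqrt T$, known $\kappa\le T^2/d^4$ | $d\sqrt T+d^{4/5}\kappa^{1/5}T^{3/5}$ | lower bound times $\ln T$ |

## 2. Related Work

### 2.1. Non-Stationary Bandits

DPB builds on weighted estimation for linear bandits [8]. With bounded path length and fixed dimension, the optimal dependence on the horizon is $T^{2/3}$ [4,5]. Wei and Luo [6] obtain the smaller of this rate and $\sqrt{(B_T+1)T}$, up to logarithms and without prior knowledge, including for generalized linear models. Hu et al. [7] obtain the exponent $2/3$ for changing action sets.

With $K$ arms, the best arm changes at most $K-1$ times along a segment, so the result of Suk and Kpotufe [9] gives $\tilde O(K\sqrt T)$. Our upper bound does not depend on the number of queries. Theorem 2 also shows that it cannot follow from a general guarantee that uses only a constant bound on the path length, the number of changes and the sequence of optimal queries.

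### 2.2. Smooth and Latent Drift

The closest line of work assumes that rewards are smooth functions of time. For finitely many arms, Jia et al. [10] obtain the rate $T^{3/5}$ under second-order smoothness, and Suk [11] treats all Hölder exponents. The rate approaches $\sqrt T$ as smoothness increases. We restrict only the path and the direction of travel, so the user may pause and jump. In this model, even a known circular arc costs $T^{3/5}$.

Latent bandits also describe change through a hidden state. Hong et al. [12] use Markov dynamics, and Jin et al. [13] use summaries of past interaction as proxies for the state. We assume no stochastic model for the state.

### 2.3. Proof Techniques

On a ball, information about the best direction must be paid for in regret. This observation is due to Rusmevichientong and Tsitsiklis [14]. We express it through the van Trees inequality [15], as Keskin and Zeevi [16] do for pricing. Li et al. [17] use geometrically growing scales to gain a logarithmic factor with changing action sets. In our construction the action set is fixed and the preference supplies the scales. Concatenating stationary instances is standard [4,10,18], and the lower bound in Theorem 4 is a linear-model version of the construction in [10].

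Our learner combines exponential weights over experts [19] with linear reward estimates [20]. It estimates log odds by a variant of the harmonic-number estimators of DeGroot [21] and Mendo [22]. Splitting a loss into threshold decisions, and combining their learners into one distribution, appears in U-calibration [23]. Each threshold is learned by projected gradient steps [24]. The new step is Lemma A3, which bounds an expert's regret by half of the learner's own regret plus a square-root term.

## 3. Problem Statement

### 3.1. Preliminaries

We use the model of [3], with both norm bounds equal to one. Let $\mathbb B^d$ be the Euclidean unit ball. A query is a difference $X=\Phi(\xi^A)-\Phi(\xi^B)$ of trajectory features. The query set $\mathcal X\subseteq\mathbb B^d$ is known and compact, and $\mathcal X=-\mathcal X$ because the two trajectories can be exchanged. We assume that $\mathcal X$ spans $\mathbb R^d$; otherwise, we project onto its span.

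In round $t$, the learner chooses $X_t\in\mathcal X$ and receives $R_t\in\{0,1\}$. Given the past and $X_t$,

$$\Pr(R_t=1)=\mu(X_t^\top\theta_t),\qquad \mu(z)=\frac1{1+e^{-z}}. \tag{1}$$

The preferences $\theta_1,\dots,\theta_T\in\mathbb B^d$ are fixed before the interaction, and $T\ge2$ is known. Let $h(\theta)=\max_{x\in\mathcal X}x^\top\theta=\max_{x\in\mathcal X}|x^\top\theta|$. The regret defined in [3] is

$$\mathcal R_T=\sum_{t=1}^T\Big[\mu(h(\theta_t))-\mu(|X_t^\top\theta_t|)\Big]. \tag{2}$$

We call $X_t^\top\theta_t$ the margin of the query. The function $h$ is 1-Lipschitz. On $[-1,1]$, we have $1/4\le\mu\le3/4$ and $1/6\le\dot\mu\le1/4$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

### 3.2. Problem Formulation

A *schedule* is a sequence $0\le s_1\le\dots\le s_T\le1$. We write $B_T$ for the number of $t$ with $\theta_{t+1}\ne\theta_t$, and $V=\sum_{t<T}\|\theta_{t+1}-\theta_t\|$ for the path length.

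**Definition 1.** *A straight transition is a sequence $\theta_t=(1-s_t)u+s_tu'$, where $u,u'\in\mathbb B^d$ and $(s_t)$ is a schedule. A sequence has $k$ legs if it is a concatenation of at most $k$ straight transitions.*

**Definition 2.** *A $\kappa$-bent transition is a sequence $\theta_t=\Gamma(s_t)$, where $(s_t)$ is a schedule and $\Gamma:[0,1]\to\mathbb B^d$ is twice continuously differentiable with $\|\Gamma''\|\le\kappa$.*

Straight transitions are exactly the 0-bent transitions. Both definitions allow a change in every round.

## 4. Methods

This section describes the learner that nearly matches our lower bounds. It keeps a finite set of *plans*. Each plan guesses the endpoints and a coarse outline of the schedule, and estimates the rest of the schedule from the observed margins. The learner takes an upper bound $k$ on the number of legs, with $k=1$ for a straight transition. Algorithm 1 gives the outline, and the subsections define its parts.

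**Algorithm 1** Tracking a Transition by Its Margin

**Require:** $\mathcal X$, $T$, $k$

1. Let $W_1$ be uniform on the set of plans.
2. **For** blocks $n=1,2,\dots$, until $T$ rounds have elapsed:
3. &emsp; Collect each plan's recommended distribution $A_n(P)$ and its mean $\bar z_n(P)$.
4. &emsp; Draw $x_n$ from the distribution $D_n$ in (6).
5. &emsp; Repeat $x_n$ until the answer changes, and compute $Z_n$ by (3).
6. &emsp; Update the active trackers by (5) and the weights by (7).

### 4.1. Margin Estimation by Repetition

Block $n$ starts in round $t_n$. It consists of $G_n\ge1$ identical answers to $x_n$, followed by one opposite answer. Set

$$Z_n=(2R_{t_n}-1)\sum_{j=1}^{G_n}\frac1j. \tag{3}$$

If the preference is constant, $Z_n$ is an unbiased estimate of the margin. Lemma A2 bounds its bias in general.

### 4.2. Reading the Schedule from the Margin

Fix endpoints $u,u'$ and write $\vartheta(s)=(1-s)u+su'$. For $i=0,\dots,T$, choose

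$$z_i\in\arg\max_{x\in\mathcal X}x^\top\vartheta(i/T),\qquad \ell_i(s)=z_i^\top\vartheta(s),\qquad g_i=z_i^\top(u'-u).$$

Thus $g_i\in[-2,2]$ is the slope of $\ell_i$. The affine function $\ell_i-\ell_{i-1}$ is nonpositive at $(i-1)/T$ and nonnegative at $i/T$. Hence $g_i\ge g_{i-1}$, and there is $\sigma_i\in[(i-1)/T,i/T]$ with

$$\ell_i(s)-\ell_{i-1}(s)=(g_i-g_{i-1})(s-\sigma_i)\quad\text{for all }s. \tag{4}$$

We divide the indices into *bands*. The flat band is $\{i:|g_i|\le1/T\}$. The other bands are

$$\big\{i:(3/2)^j/T<\chi g_i\le(3/2)^{j+1}/T\big\},\qquad \chi\in\{-1,1\},\quad j=0,1,\dots$$

Each nonempty band is an interval $\{i_0,\dots,i_1\}$. There are at most $J=1+2\lceil\log_{3/2}(2T)\rceil$ of them.

Each band has a *tracker*. The tracker of the flat band always recommends $z_{i_0}$. For any other band, let $F=\max_{i_0\le i\le i_1}\ell_i$. Its tracker stores numbers $q^l$ for $i_0<l\le i_1$, initially zero. After block $n$, it sets

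$$q^l\leftarrow\operatorname{clip}_{[0,1]}\Big(q^l+\alpha\chi\big(Z_n-F(\sigma_l)\big)\Big),\qquad\alpha=\sqrt{kJ/T}. \tag{5}$$

Since $\chi F$ is increasing, the numbers $q^l$ remain nonincreasing in $l$. With $q^{i_0}=1$ and $q^{i_1+1}=0$, the tracker recommends $z_l$ with probability $q^l-q^{l+1}$.

The update treats $Z_n$ as a measurement of the *optimal* margin, whichever query was asked. Its systematic error is therefore essentially the learner's own regret. Within a band, the slopes agree to a factor of $3/2$, so at most half of that error passes into the regret of the recommendation.

### 4.3. Aggregation of Plans

Fix a $1/T$-net $\mathcal N\subset\mathbb B^d$ with at most $(3T)^d$ points. A plan lists $k$ endpoint pairs from $\mathcal N^2$ and assigns a nonnegative integer duration to every band of every pair. The durations sum to $T$.

Taking the pairs in order, and each pair's bands in increasing order of index, divides the rounds into at most $kJ$ intervals. The plan uses a fresh copy of the corresponding tracker for the blocks that start in each interval. The logarithm of the number of plans is at most

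$$\Lambda=k\big(2d\ln(3T)+J\ln(T+1)\big)\le Ck(d+\ln T)\ln T.$$

By the Kiefer–Wolfowitz theorem [25], there is a finitely supported distribution $D^\circ$ on $\mathcal X$ whose second-moment matrix $Q^\circ$ satisfies $x^\top(Q^\circ)^{-1}x\le d$ for all $x\in\mathcal X$. Put $\eta=\sqrt{\Lambda/(dT)}$ and $\tau=2\eta d$. If $\tau>1/2$, the regret bound below is trivial and the learner may act arbitrarily. Otherwise, it uses

$$D_n=(1-\tau)\sum_PW_n(P)A_n(P)+\tau D^\circ,\qquad Q_n=\mathbb E_{x\sim D_n}[xx^\top], \tag{6}$$

$$Y_n(P)=\bar z_n(P)^\top Q_n^{-1}x_nZ_n,\qquad W_{n+1}(P)\propto W_n(P)e^{\eta Y_n(P)}. \tag{7}$$

## 5. Theoretical Analysis

We begin with the lower bounds, which apply to all randomized learners, including batched ones. They use $\mathcal X=\mathbb B^d$, the query set obtained when the trajectory features fill a ball of radius $1/2$. They also hold for sufficiently fine finite pools of such trajectories, since discretization changes the benchmark arbitrarily little.

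**Theorem 1.** *Let $d\ge3$, $T\ge d^2$ and $\mathcal X=\mathbb B^d$. For every integer $B\ge0$ and every learner, there is a straight transition with $B_T\le B$ such that*

$$\mathbb E\mathcal R_T\ge c\,d\sqrt{T\min\{B+1,\ \ln(eT/d^2)\}}.$$

*This holds even if the learner knows the schedule.*

In the construction, the distance traveled doubles at each change. An estimate of the direction that was adequate before a change is then too coarse after it. The proof is in Appendix A.

Taking $B=1$ shows that the factor $\sqrt d$ stated in Theorem 2 of [3] is unattainable in expectation, as stationary lower bounds [14] already suggest. Equations (A17) and (A18) of [3] each contribute a factor $\sqrt d$. None of our proofs relies on that theorem.

The next result shows the effect of normalization.

**Theorem 2.** *Let $\mathcal X=\mathbb B^2$, let $u,u'$ be known unit vectors at angle $\omega\in(0,\pi/2]$, and let $T\ge\omega^{-4}$. For every integer $B\ge0$ and every learner, there is a schedule such that the preferences*

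$$\theta_t=\frac{(1-s_t)u+s_tu'}{\|(1-s_t)u+s_tu'\|} \tag{8}$$

*satisfy $B_T\le B$ and*

$$\mathbb E\mathcal R_T\ge c\min\big\{\sqrt{(B+1)T},\ \omega^{2/5}T^{3/5}\big\}.$$

The proof is in Appendix B. We now turn to the upper bound.

**Theorem 3.** *Let $\mathcal X$ be any query set as in Section 3.1. On every sequence with $k$ legs, Algorithm 1 satisfies*

$$\mathbb E\mathcal R_T\le C\sqrt{k\,d\,(d+\ln T)\,T\ln T}. \tag{9}$$

*More generally, suppose that $V\le4k$ and that $(\theta_t)$ is within distance $\epsilon$, in every round, of a sequence with $k$ legs. Then (9) holds with an additional term $C\epsilon T$.*

The proof is in Appendix C. It also applies to ordinary linear bandits with 1-sub-Gaussian noise: use blocks of length one and let $Z_n$ be the reward. Theorems 1 and 3 give the following rate.

**Corollary 1.** *If $\mathcal X=\mathbb B^d$ and $\max\{3,\ln T\}\le d\le T^{1/3}$, the minimax expected regret over straight transitions is $\Theta(d\sqrt{T\ln T})$.*

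Theorems 2 and 3 separate two very similar users. On the disc, the user given by the numerator of (8) can be followed with regret $O(\sqrt T\ln T)$. Normalization multiplies this user's preference by a factor between $1$ and $\sqrt2$. It preserves every ranking and every optimal query, and it can only increase the probability of a correct answer. Nevertheless, for fixed $\omega$, it raises the minimax regret to $\Omega(T^{3/5})$. The reason is that the optimal margin is constant along the arc, so it no longer reveals the user's progress.

The last result describes the rates between the two cases.

**Theorem 4.** *Let $T\ge d^2$ and $0\le\kappa\le T^2/d^4$, and put*

$$M=d\sqrt T+d^{4/5}\kappa^{1/5}T^{3/5}.$$

*For every query set, Algorithm 1 with $k=\max\{1,\lceil(\kappa^2T/d^2)^{1/5}\rceil\}$ satisfies $\mathbb E\mathcal R_T\le CM\ln T$ on all $\kappa$-bent transitions. If $d\ge3$ and $\mathcal X=\mathbb B^d$, every learner has $\mathbb E\mathcal R_T\ge cM$ on some $\kappa$-bent transition.*

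The proof is in Appendix D. When parametrized proportionally to angle, the arc in (8) is $\omega^2$-bent. Hence the rate $\omega^{2/5}T^{3/5}$ in Theorem 2 is optimal up to a logarithmic factor.

## 6. Conclusions

For users who interpolate linearly between two preferences, the dependence on the number of changes can be removed from the regret bound. On the ball, the remaining cost is $\Theta(d\sqrt{T\ln T})$ in the range of Corollary 1. This improvement depends on the path being straight, since a known circular arc already costs $T^{3/5}$. The choice of whether to normalize interpolated preferences in a benchmark can therefore change its worst-case difficulty by a polynomial factor.

The results have several limits. In fixed dimension $d\ge3$, a factor $\sqrt{\ln T}$ remains between Theorems 1 and 3. Algorithm 1 enumerates $T^{O(k(d+\ln T))}$ plans and needs each answer before it asks the next query, so it establishes a statistical guarantee only. An efficient learner, adaptation to unknown $k$ or $\kappa$, and schedules that react to the robot are not covered here.

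## Appendix A. Proof of Theorem 1

All three lower bounds use the same device. Call a smooth map $\theta:[-1,1]^p\to\mathbb B^d$ an *$(a,\lambda)$-rotation*, where $0<a\le1$ and $\lambda\ge0$, if the following hold for all $\phi,\phi'$:

1. $\|\theta(\phi)\|=a$.
2. The partial derivatives $\partial_i\theta(\phi)$ are pairwise orthogonal and have norm $\lambda$.
3. $\theta(\phi)^\top\theta(\phi')\ge0$ and $\|\theta(\phi)-\theta(\phi')\|^2\ge\lambda^2\|\phi-\phi'\|^2/2$.

A nonzero constant map is a rotation with $\lambda=0$. We draw $\phi$ from the density $f(\phi)=\prod_{i=1}^p\cos^2(\pi\phi_i/2)$. A lower bound on the regret averaged over $\phi$ gives the same bound for some fixed $\phi$.

Each construction has $m\le T$ stages of $L=\lfloor T/m\rfloor\ge T/(2m)$ rounds. Any remaining rounds keep the last preference, and their nonnegative regret is ignored.

**Proof.** Let $p=\lfloor(d-1)/2\rfloor$, so that $d/4\le p\le d/2$. With standard basis vectors $\mathbf e_i$, define

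$$\theta^{(s)}(\phi)=\frac12\mathbf e_1+\frac{s}{2\sqrt p}\sum_{i=1}^p\big(\cos\phi_i\,\mathbf e_{2i}+\sin\phi_i\,\mathbf e_{2i+1}\big),\qquad s\in[0,1]. \tag{A1}$$

For fixed $\phi$, this traces a segment in $\mathbb B^d$. For fixed $s$, it is a rotation with $a=\sqrt{1+s^2}/2$ and $\lambda=s/(2\sqrt p)$. Indeed, inner products are at least $(1-s^2)/4$, and the distance condition follows from $4\sin^2(z/2)\ge z^2/2$ for $|z|\le2$.

Take $m=\min\{B+1,\,1+\lfloor\log_{16}(T/d^2)\rfloor\}$ and use $s=2^{j-m}$ in stage $j$. This schedule does not depend on $\phi$ and has $m-1\le B$ changes.

Let $\delta_t$ be as in Lemma A1 below. Let $\Delta_j$ be its sum over stage $j$, and put $\Delta=\sum_j\Delta_j$. Since $a_t\le1$, the lemma gives

$$\Delta_j\ge\frac{Lp^2}{160K_j},\qquad K_j=4^{m-j+1}p^2+\sum_{i\le j}4^{i-j}\Delta_i.$$

Summing geometric series gives $\sum_jK_j\le\frac43(4^mp^2+\Delta)$. Since $\sum_j1/K_j\ge m^2/\sum_jK_j$, we obtain

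$$\Delta\,(4^mp^2+\Delta)\ge\frac3{1280}\,p^2mT.$$

The choice of $m$ ensures that $4^mp^2\le4p^2\sqrt T/d\le2p\sqrt{mT}$. Thus $y=\Delta/(p\sqrt{mT})$ satisfies $y(2+y)\ge3/1280$, so $y\ge c$. Since $a_t\ge1/2$, the average regret is at least $\Delta/12\ge cd\sqrt{mT}$. Finally, $m\ge c\min\{B+1,\ln(eT/d^2)\}$. □

**Lemma A1.** *Let $\mathcal X=\mathbb B^d$ and $\phi\sim f$, and suppose that each $\theta_t(\phi)$ is an $(a_t,\lambda_t)$-rotation. For any learner, put $\delta_t=\mathbb E[1-|X_t^\top\theta_t|/a_t]\in[0,1]$. The expected regret in round $t$ is at least $a_t\delta_t/6$, and*

$$\delta_t\ge\frac{\lambda_t^2p^2}{160\,a_t^2\big(p+\sum_{t'<t}\lambda_{t'}^2\delta_{t'}\big)}. \tag{A2}$$

**Proof.** The first claim follows from $h(\theta_t)=a_t$ and $\dot\mu\ge1/6$.

For the second, regard the learner's random seed and $R_1,\dots,R_{t-1}$ as the data. They determine $X_1,\dots,X_t$. The gradient in $\phi$ of the joint log density of $\phi$ and the data has coordinates

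$$S_i=\partial_i\ln f(\phi)+\sum_{t'<t}\big(R_{t'}-\mu(X_{t'}^\top\theta_{t'})\big)X_{t'}^\top\partial_i\theta_{t'}.$$

The first term has second moment $\pi^2$. Given $\phi$, the remaining terms are martingale differences, and each answer has conditional variance at most $1/4$.

A rotation has constant norm, so its partial derivatives are orthogonal to $\theta$. For $x\in\mathbb B^d$, Bessel's inequality gives

$$\sum_i(x^\top\partial_i\theta)^2\le\lambda^2\big(1-(x^\top\theta/a)^2\big)\le2\lambda^2\big(1-|x^\top\theta|/a\big).$$

Therefore $\mathbb E\|S\|^2\le\pi^2p+\frac12\sum_{t'<t}\lambda_{t'}^2\delta_{t'}$.

Let $\hat\phi$ be any bounded function of the data. Since $f$ vanishes on the boundary of the cube, integration by parts gives $\mathbb E[(\hat\phi-\phi)^\top S]=p$. Cauchy–Schwarz then yields the van Trees inequality

$$\mathbb E\|\hat\phi-\phi\|^2\ge\frac{p^2}{\pi^2p+\frac12\sum_{t'<t}\lambda_{t'}^2\delta_{t'}}. \tag{A3}$$

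Choose $\hat\phi$ to be the lexicographically first maximizer of $|X_t^\top\theta_t(\cdot)|$ on the cube. Write $v=\theta_t(\phi)/a_t$, $\hat v=\theta_t(\hat\phi)/a_t$ and $z=1-|X_t^\top v|$. The query $X_t$ is within $\sqrt{2z}$ of one of $\pm v$, and also of one of $\pm\hat v$. Since $v^\top\hat v\ge0$,

$$\frac{\lambda_t^2}{2a_t^2}\|\hat\phi-\phi\|^2\le\|v-\hat v\|^2=\min_\pm\|v\pm\hat v\|^2\le8z.$$

Taking expectations and using (A3) and $16\pi^2<160$ proves (A2). □

## Appendix B. Proof of Theorem 2

**Proof.** Choose coordinates with $u=(1,0)$ and $u'=(\cos\omega,\sin\omega)$. The angle of $(1-s)u+su'$ increases continuously from $0$ to $\omega$. Hence every nondecreasing sequence of angles in $[0,\omega]$ arises from a schedule.

Let $m=\min\{B+1,\lfloor(\omega^4T)^{1/5}\rfloor\}$, which lies between $1$ and $T$, and put $\lambda=\omega/(2m)$. Draw $\phi^{(1)},\dots,\phi^{(m)}$ independently from $f$ with $p=1$. In stage $j$, use the unit vector with angle

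$$\lambda\,(2j-1+\phi^{(j)})\in[(j-1)\omega/m,\ j\omega/m].$$

These angles are nondecreasing, and there are at most $B$ changes.

Fix $j$ and condition on all $\phi^{(i)}$ with $i\ne j$. The preferences in earlier stages are then constant maps. The preference in stage $j$ is a $(1,\lambda)$-rotation, because its possible angles differ by at most $\pi/2$. Summing (A2) over the stage gives

$$\Delta_j(\lambda^{-2}+\Delta_j)\ge\frac L{160}\ge\frac T{320m},$$

where $\Delta_j$ is the sum of the conditional values of $\delta_t$ in stage $j$.

The inequality $m^5\le\omega^4T$ implies $\lambda^{-2}\le4\sqrt{T/m}$. Thus $\Delta_j\ge c\sqrt{T/m}$, whatever the conditioning values. Averaging and summing over the stages gives regret at least $c\sqrt{mT}$, which is the claimed bound. □

## Appendix C. Proof of Theorem 3

Extend the preferences by $\theta_t=\theta_T$ for $t>T$, and let the last block finish for the purpose of analysis. Sums over $n$ range over blocks with $t_n\le T$, so they have at most $T$ terms.

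Let $\mathcal F_{n-1}$ be the history before $x_n$ is drawn, and write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_{n-1},x_n]$. The time $t_n$ is $\mathcal F_{n-1}$-measurable. We may therefore condition term by term in any sum over the blocks that start in a fixed interval. With $\rho=3/4$, define

$$r_n=h(\theta_{t_n})-x_n^\top\theta_{t_n}\ge0,\qquad\bar R=\mathbb E\sum_nr_n,\qquad\beta_t=\sum_{i\ge1}\rho^i\|\theta_{t+i}-\theta_t\|.$$

The triangle inequality gives $\sum_{t\le T}\beta_t\le V\sum_{i\ge1}i\rho^i=12V$.

**Proof.** A sequence with $k$ legs has $V\le4k$, so it suffices to prove the general statement. If $\tau>1/2$, then $\sqrt{dT\Lambda}>T/4\ge\mathcal R_T$. We may thus assume that $\tau\le1/2$, which gives $d\Lambda\le T/16$.

Add the bounds of Lemmas A3 and A4 below, both for the plan $P^*$. This gives

$$\bar R\le\frac12\bar R+\frac{kJ}{2\alpha}+C(\alpha T+V+\epsilon T+1)+\frac{\Lambda+CV}{\eta}+C\eta dT.$$

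Since $\bar R\le2T$ is finite, we can subtract $\bar R/2$ from both sides. We have $kJ\le\Lambda$ and $V\le4\Lambda\le\sqrt{T\Lambda}$. The choices of $\alpha$ and $\eta$ therefore give $\bar R\le C(\sqrt{dT\Lambda}+\epsilon T)$. Lemma A2(c) completes the proof. □

**Lemma A2.** *The blocks satisfy:*

*(a) $\mathbb E_ne^{|Z_n|}\le4e$;*

*(b) $|\mathbb E_nZ_n-x_n^\top\theta_{t_n}|\le2\beta_{t_n}$;*

*(c) $\mathbb E\mathcal R_T\le\frac43\bar R+8V$.*

**Proof.** Each answer has probability at most $\rho$. Hence, given $\mathcal F_{n-1}$ and $x_n$, the event $G_n\ge i$ has probability at most $\rho^{i-1}$. Part (a) follows from $|Z_n|\le1+\ln G_n$ and $\mathbb E_nG_n\le4$.

For (b), put $\mu_i=\mu(x_n^\top\theta_{t_n+i})$. Expanding (3) according to the events $G_n\ge j$ gives

$$\mathbb E_nZ_n=\sum_{j\ge1}\frac1j\Big(\prod_{i=0}^{j-1}\mu_i-\prod_{i=0}^{j-1}(1-\mu_i)\Big).$$

If every $\mu_i$ is replaced by $\mu_0$, the series equals $\ln(\mu_0/(1-\mu_0))=x_n^\top\theta_{t_n}$. This replacement changes each product by at most $\rho^{j-1}\sum_{i<j}|\mu_i-\mu_0|$. The total change is at most

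$$2\sum_{i\ge1}|\mu_i-\mu_0|\sum_{j>i}\rho^{j-1}=8\sum_{i\ge1}\rho^i|\mu_i-\mu_0|\le2\beta_{t_n}.$$

For (c), round $t_n+i$ belongs to block $n$ exactly when $G_n\ge i$. Its regret is then at most $\frac14(r_n+2\|\theta_{t_n+i}-\theta_{t_n}\|)$. Multiplying by $\rho^{i-1}$ and summing over $i\ge0$ bounds the conditional expected regret of the block by $\frac43r_n+\frac23\beta_{t_n}$. Summing over blocks proves (c). □

**Lemma A3.** *There is a plan $P^*$, depending only on the preference sequence, such that*

$$\mathbb E\sum_n\big(h(\theta_{t_n})-\bar z_n(P^*)^\top\theta_{t_n}\big)\le\frac12\bar R+\frac{kJ}{2\alpha}+C(\alpha T+V+\epsilon T+1).$$

**Proof.** *Choice of the plan.* On each leg of the approximating sequence, round the endpoints to $\mathcal N$ and round the schedule down to $i_t/T$, with $i_t$ an integer. In the notation of Section 4.2 for that leg,

$$\|\theta_t-\vartheta(i_t/T)\|\le\epsilon':=\epsilon+3/T.$$

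The index $i_t$ is nondecreasing on the leg, so it visits the bands in order. Let $P^*$ consist of the rounded endpoints and the numbers of rounds spent in the bands. Unused legs receive zero durations.

Fix one interval $I$ of this plan, with band $\{i_0,\dots,i_1\}$. For a block with $t_n\in I$, let $q_n^l$ be the tracker's state before the block, and write

$$\tilde s_n=i_{t_n}/T,\qquad y_n^l=\mathbf 1\{l\le i_{t_n}\},\qquad U_n=h(\vartheta(\tilde s_n))-\bar z_n(P^*)^\top\vartheta(\tilde s_n).$$

The summand in the lemma is at most $U_n+2\epsilon'$. If the band is flat, (4) gives $U_n\le g_{i_1}-g_{i_0}\le2/T$. Assume from now on that it is not flat.

*Reduction to thresholds.* Sums over $l$ range over $i_0<l\le i_1$. The mean recommendation is $z_{i_0}+\sum_lq_n^l(z_l-z_{l-1})$. Replacing $q_n^l$ by $y_n^l$ in this expression gives the optimal query $z_{i_{t_n}}$. By (4),

$$U_n=\sum_l(g_l-g_{l-1})(y_n^l-q_n^l)(\tilde s_n-\sigma_l).$$

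Let $g=\min_{i_0\le i\le i_1}|g_i|$ and $\nu_l=(g_l-g_{l-1})/g\ge0$. The definition of a band gives

$$\sum_l\nu_l\le\frac12. \tag{A4}$$

The factors $y_n^l-q_n^l$ and $\tilde s_n-\sigma_l$ are both nonnegative if $l\le i_{t_n}$, and both nonpositive otherwise. The function $\chi F$ is continuous and piecewise affine, with all slopes at least $g$. It follows that

$$U_n\le\sum_l\nu_l\,(y_n^l-q_n^l)\,\chi\big(F(\tilde s_n)-F(\sigma_l)\big). \tag{A5}$$

*Substitution of the observed margin.* Since $i_{t_n}$ lies in the band, $F(\tilde s_n)=h(\vartheta(\tilde s_n))$. Lemma A2(b) therefore gives

$$|F(\tilde s_n)-\mathbb E_nZ_n|\le r_n+2\beta_{t_n}+\epsilon'.$$

Put $\zeta_n^l=\chi(Z_n-F(\sigma_l))$. Using (A4), (A5) and $|y_n^l-q_n^l|\le1$, we obtain

$$U_n\le\sum_l\nu_l\,(y_n^l-q_n^l)\,\mathbb E_n\zeta_n^l+\frac12\big(r_n+2\beta_{t_n}+\epsilon'\big). \tag{A6}$$

*Learning each threshold.* Clipping does not increase the distance to $y\in\{0,1\}$. Hence (5) implies

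$$(y-q_n^l)\zeta_n^l\le\frac{(q_n^l-y)^2-(q_{n+1}^l-y)^2}{2\alpha}+\frac\alpha2(\zeta_n^l)^2.$$

Because the schedule is nondecreasing, $y_n^l$ changes at most once in $I$. Telescoping before and after that change gives, on every sample path,

$$\sum_{n:t_n\in I}(y_n^l-q_n^l)\zeta_n^l\le\frac1\alpha+\frac\alpha2\sum_{n:t_n\in I}(\zeta_n^l)^2.$$

Both $y_n^l$ and $q_n^l$ are $\mathcal F_{n-1}$-measurable. Also, $\mathbb E_n(\zeta_n^l)^2\le C$ by Lemma A2(a) and $|F(\sigma_l)|\le1$. Summing (A6) and taking expectations thus yields

$$\mathbb E\sum_{n:t_n\in I}U_n\le\frac1{2\alpha}+\mathbb E\sum_{n:t_n\in I}\Big(\frac{r_n}2+\beta_{t_n}+\frac{\epsilon'}2+C\alpha\Big).$$

Summing over the at most $kJ$ intervals, including the flat ones, proves the lemma. □

**Lemma A4.** *If $\tau\le1/2$, every fixed plan $P^*$ satisfies*

$$\mathbb E\sum_n\big(\bar z_n(P^*)-x_n\big)^\top\theta_{t_n}\le\frac{\Lambda+CV}\eta+C\eta dT.$$

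**Proof.** Since $Q_n\succeq\tau Q^\circ$, all $x,z$ in the convex hull of $\mathcal X$ satisfy

$$|z^\top Q_n^{-1}x|\le d/\tau=1/(2\eta). \tag{A7}$$

In particular, $|\eta Y_n(P)|\le|Z_n|/2$. Telescoping the normalizing constants in (7) gives

$$\eta\sum_nY_n(P^*)-\Lambda\le\sum_n\ln\sum_PW_n(P)e^{\eta Y_n(P)}.$$

Applying $e^y\le1+y+y^2e^{|y|}$ and $\ln z\le z-1$, we obtain

$$\sum_n\Big(Y_n(P^*)-\sum_PW_n(P)Y_n(P)\Big)\le\frac\Lambda\eta+\eta\sum_ne^{|Z_n|/2}\sum_PW_n(P)Y_n(P)^2. \tag{A8}$$

For the left side, Lemma A2(b), (A7) and the definition of $Q_n$ give, for every plan,

$$\big|\mathbb E[Y_n(P)\mid\mathcal F_{n-1}]-\bar z_n(P)^\top\theta_{t_n}\big|\le\beta_{t_n}/\eta.$$

For the right side, Lemma A2(a) gives $\mathbb E_n[Z_n^2e^{|Z_n|/2}]\le C$. Jensen's inequality gives $\sum_PW_n(P)\bar z_n(P)\bar z_n(P)^\top\preceq Q_n/(1-\tau)$. Therefore

$$\mathbb E\Big[e^{|Z_n|/2}\sum_PW_n(P)Y_n(P)^2\,\Big|\,\mathcal F_{n-1}\Big]\le C\sum_PW_n(P)\,\bar z_n(P)^\top Q_n^{-1}\bar z_n(P)\le2Cd.$$

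Finally, (6) implies

$$\mathbb E[x_n^\top\theta_{t_n}\mid\mathcal F_{n-1}]\ge\sum_PW_n(P)\bar z_n(P)^\top\theta_{t_n}-2\tau.$$

Take expectations in (A8), and use $\tau=2\eta d$ and $\sum_t\beta_t\le12V$. □

## Appendix D. Proof of Theorem 4

**Proof.** *Upper bound.* Replace $\Gamma$ by its piecewise linear interpolant at $0,1/k,\dots,1$. Under the same schedule, this gives a sequence with $k$ legs, with error at most $\epsilon=\kappa/k^2$.

On each of the $k$ pieces, the average of $\Gamma'$ has norm at most $2k$, and $\Gamma'$ differs from that average by at most $\kappa/k$. Thus $V\le2k+\kappa/k$. The assumption $\kappa\le T^2/d^4$ gives $\kappa^{5/2}\le\kappa^2T/d^2\le k^5$. Hence $\kappa\le k^2$ and $V\le3k$, so Theorem 3 applies.

The choice of $k$ gives $\epsilon T\le d\sqrt{kT}\le M$. The bound in (9) is at most $Cd\sqrt{kT}\ln T$, and the claim follows.

*Lower bound.* Theorem 1 with $B=0$ gives $cd\sqrt T$. This suffices if $\kappa^2T/d^2<1$. Otherwise, let

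$$m=\lfloor(\kappa^2T/d^2)^{1/5}\rfloor\le T/d^2,\qquad A=\frac d6\sqrt{\frac mT}\le\frac16.$$

Take $p$ as in Appendix A, and draw $\phi^{(1)},\dots,\phi^{(m)}$ independently from $f$. In stage $j$, use the preference $v_j=A\,\theta^{(1)}(\phi^{(j)})$, with $\theta^{(1)}$ given by (A1).

We first check that this is a $\kappa$-bent transition. Let $\Gamma=v_1$ on $[0,1/m]$. For $1\le j<m$ and $z\in[0,1]$, put

$$\Gamma\Big(\frac{j+z}m\Big)=v_j+(10z^3-15z^4+6z^5)(v_{j+1}-v_j).$$

The polynomial increases from 0 to 1, its first two derivatives vanish at both ends, and its second derivative is at most 6 in absolute value. Thus $\Gamma$ is twice continuously differentiable and stays in $\mathbb B^d$. Since $\|v_{j+1}-v_j\|\le A$, we have $\|\Gamma''\|\le6Am^2=dm^{5/2}/\sqrt T\le\kappa$. The schedule takes the value $j/m$ in stage $j$.

Now condition on all $\phi^{(i)}$ with $i\ne j$. The preference in stage $j$ is a rotation with $a=A/\sqrt2$ and $\lambda=A/(2\sqrt p)$, and the earlier preferences are constant maps. We have $\delta_{t'}\le1$ and $A^2L\le d^2/36\le p^2$. For every round $t$ of stage $j$, (A2) therefore gives

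$$\delta_t\ge\frac{p^2}{80(4p^2+A^2L)}\ge\frac1{400}.$$

The stages cover at least $T/2$ rounds, so the average regret is at least

$$cAT\ge c\,d\sqrt{mT}\ge c\,d^{4/5}\kappa^{1/5}T^{3/5}.$$

In the present case this term is at least $cM/2$, which completes the proof. □

## References

1. Sadigh, D.; Dragan, A.D.; Sastry, S.; Seshia, S.A. Active Preference-Based Learning of Reward Functions. In Proceedings of Robotics: Science and Systems, 2017.
2. Bıyık, E.; Palan, M.; Landolfi, N.C.; Losey, D.P.; Sadigh, D. Asking Easy Questions: A User-Friendly Approach to Active Reward Learning. In Proceedings of the Conference on Robot Learning, 2019.
3. Kim, C.; Lee, J.; Kim, E.; Lee, K. Time-Varying Preference Bandits for Robot Behavior Personalization. *Appl. Sci.* **2024**, *14*, 11002.
4. Besbes, O.; Gur, Y.; Zeevi, A. Stochastic Multi-Armed-Bandit Problem with Non-Stationary Rewards. In Advances in Neural Information Processing Systems, 2014.
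5. Cheung, W.C.; Simchi-Levi, D.; Zhu, R. Hedging the Drift: Learning to Optimize under Non-Stationarity. *arXiv* **2019**, arXiv:1903.01461.
6. Wei, C.-Y.; Luo, H. Non-Stationary Reinforcement Learning without Prior Knowledge: An Optimal Black-Box Approach. In Proceedings of the Conference on Learning Theory, 2021.
7. Hu, Z.; Yao, Y.; Zhang, J.; Zhou, Z. Dynamic Regret for Non-Stationary Linear Bandits via Misspecification Reductions. *arXiv* **2026**, arXiv:2607.02891.
8. Russac, Y.; Vernade, C.; Cappé, O. Weighted Linear Bandits for Non-Stationary Environments. In Advances in Neural Information Processing Systems, 2019.
9. Suk, J.; Kpotufe, S. Tracking Most Significant Arm Switches in Bandits. In Proceedings of the Conference on Learning Theory, 2022.
10. Jia, S.; Xie, Q.; Kallus, N.; Frazier, P.I. Smooth Non-Stationary Bandits. *arXiv* **2023**, arXiv:2301.12366.
11. Suk, J. Adaptive Smooth Non-Stationary Bandits. *arXiv* **2024**, arXiv:2407.08654.
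12. Hong, J.; et al. Non-Stationary Latent Bandits. *arXiv* **2020**, arXiv:2012.00386.
13. Jin, J.; Hung, K.; Krishnamurthy, S.K.; Shi, B.; Zhang, C. Adaptive Exploration for Latent-State Bandits. *arXiv* **2026**, arXiv:2602.05139.
14. Rusmevichientong, P.; Tsitsiklis, J.N. Linearly Parameterized Bandits. *Math. Oper. Res.* **2010**, *35*, 395–411.
15. Gill, R.D.; Levit, B.Y. Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound. *Bernoulli* **1995**, *1*, 59–79.
16. Keskin, N.B.; Zeevi, A. Dynamic Pricing with an Unknown Demand Model: Asymptotically Optimal Semi-Myopic Policies. *Oper. Res.* **2014**, *62*, 1142–1167.
17. Li, Y.; Wang, Y.; Zhou, Y. Nearly Minimax-Optimal Regret for Linearly Parameterized Bandits. In Proceedings of the Conference on Learning Theory, 2019.
18. Liu, X.; Baudry, D.; Zimmert, J.; Rebeschini, P.; Akhavan, A. Non-Stationary Bandit Convex Optimization: A Comprehensive Study. *arXiv* **2025**, arXiv:2506.02980.
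19. Auer, P.; Cesa-Bianchi, N.; Freund, Y.; Schapire, R.E. The Nonstochastic Multiarmed Bandit Problem. *SIAM J. Comput.* **2002**, *32*, 48–77.
20. Bubeck, S.; Cesa-Bianchi, N.; Kakade, S.M. Towards Minimax Policies for Online Linear Optimization with Bandit Feedback. In Proceedings of the Conference on Learning Theory, 2012.
21. DeGroot, M.H. Unbiased Sequential Estimation for Binomial Populations. *Ann. Math. Stat.* **1959**, *30*, 80–101.
22. Mendo, L. Estimating Odds and Log Odds with Guaranteed Accuracy. *arXiv* **2024**, arXiv:2404.17705.
23. Kleinberg, R.; Paes Leme, R.; Schneider, J.; Teng, Y. U-Calibration: Forecasting for an Unknown Agent. In Proceedings of the Conference on Learning Theory, 2023.
24. Zinkevich, M. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In Proceedings of the International Conference on Machine Learning, 2003.
25. Kiefer, J.; Wolfowitz, J. The Equivalence of Two Extremum Problems. *Can. J. Math.* **1960**, *12*, 363–366.
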